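# Rates of Convergence of the Hierarchical Constrained Newton Method for Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The hierarchical constrained Newton method of Wang and Taylor computes the nonparametric maximum likelihood estimate of a survival function. It is known to converge, at an unspecified speed, if the masses of its composite blocks are bounded away from zero. We prove linear convergence under the same condition. For $n$ observations and hierarchies of depth at most $L$, all but an explicitly bounded number of iterations multiply the log-likelihood gap by at most $1-c/(Ln^2)$, where $c$ does not depend on the data. With one more trial point in the line search, the mass condition can be dropped. An example shows that order $n^2/b^2$ iterations can be necessary for every choice of hierarchies with block size at most $b$, so the rate is sharp up to logarithms when $b$ and $L$ are logarithmic. We also study random samples in which a fixed positive fraction of the times is exact and the rest are censored by independent inspections of finite mean number. Started from the empirical distribution of the exact times, the method then reaches gap $\epsilon$ in $O_P(\log(1/\epsilon))$ iterations, a bound free of $n$ and of the hierarchies.

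**Keywords:** Nonparametric maximum likelihood; interval censoring; constrained Newton method; linear convergence; iteration complexity

## 1 Introduction

When subjects are examined only at follow-up visits, an event time is known only to lie in an interval. The nonparametric maximum likelihood estimate (NPMLE) of the survival function must then, in general, be found iteratively. For large samples it matters how the number of iterations grows with the sample size $n$.

Established algorithms include EM (Turnbull, 1976), the iterative convex minorant algorithm (Jongbloed, 1998), their hybrid (Wellner and Zhan, 1997), the cocktail algorithm (Yu, 2010) and the constrained Newton method, or CNM (Wang, 2007, 2008). Wang and Taylor (2013) replaced the large quadratic program of the CNM by small ones arranged in a tree, a structure used earlier by Pilla and Lindsay (2001). Their Theorem 1 states that this hierarchical method (HCNM) converges if every composite block keeps a mass of at least some $\gamma>0$. It gives no rate, and we know of no later rate for the HCNM. Their discussion of running time assumes, on numerical evidence, that the HCNM needs about as many iterations as the CNM.

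Rates are available for other methods that apply to this likelihood. From the uniform distribution on $m$ candidate intervals, EM reaches a log-likelihood gap $\epsilon$ in $O(n\log m/\epsilon)$ iterations (Csiszár and Tusnády, 1984; see Chu and Li, 2026). The Frank–Wolfe method needs essentially $O(n^2/\epsilon)$ iterations (Zhao and Freund, 2023). The cubic Newton method of Wang et al. (2021), whose subproblems have full dimension, has a sublinear global bound and converges quadratically near the solution. The result closest to ours is that of Zhao (2023), who proves global linear convergence of an away-step Frank–Wolfe method, at a rate involving geometric constants of the instance. These analyses do not cover the HCNM, whose search spaces change with the iterate.

We show that the HCNM converges linearly at a rate determined by $n$ and the depth alone, without any nondegeneracy assumption. A small change to the line search removes the need for $\gamma$. We also settle the assumption on iteration counts in two cases. It fails on worst-case data, where our rate is nearly attained. In the model of Wang and Taylor's second simulation, with a positive fraction of exact times and a natural starting point, the count is bounded in probability as $n\to\infty$.

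Section 2 proves a growth inequality for the likelihood. Section 3 describes the algorithm and analyses one update. The general rate is established in Section 4, the two cases are treated in Section 5, and Section 6 discusses computing time.

## 2 The nonparametric likelihood

### 2.1 Notation

Index the maximal intersection intervals from left to right by $\mathcal J=\{1,\dots,m\}$. Identify observation $i$ with the set $O_i=\{a_i+1,\dots,a_i'\}$ of those that it contains. A maximal intersection is the intersection of all observations containing it. Hence every $j$ is the largest element of some $O_i$, and the smallest element of some $O_i$. In particular $m\le n$, and $\{1\}$ and $\{m\}$ are observations.

For $v\in\mathbb R^m$ and $B\subseteq\mathcal J$, put $v(B)=\sum_{j\in B}v_j$ and $v[k]=v_1+\dots+v_k$. Let $v|_B$ equal $v$ on $B$ and zero elsewhere. For $p$ in the probability simplex $\mathcal P$, the log-likelihood, its gradient and its negative Hessian form are

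$$\ell(p)=\sum_i\log p(O_i),\qquad g_j(p)=\sum_{i:\,j\in O_i}\frac1{p(O_i)},\qquad \langle u,v\rangle_p=\sum_i\frac{u(O_i)v(O_i)}{p(O_i)^2}.$$

If all $v(O_i)$ vanish, induction on $j$ gives $v=0$. The form therefore defines a norm $\|\cdot\|_p$, and the NPMLE $\hat p$ is unique. It satisfies $g_j(\hat p)\le n$, with equality if $\hat p_j>0$.

Write $g^*=\max_jg_j$ and $\Delta(p)=\ell(\hat p)-\ell(p)$. Concavity and $g(p)^\top p=n$ give

$$\Delta(p)\le g(p)^\top(\hat p-p)\le g^*(p)-n.\tag{1}$$

The ratios $\rho_i=p(O_i)/\hat p(O_i)$ satisfy $\sum_i\rho_i=g(\hat p)^\top p\le n$, so

$$\Delta(p)\ge\sum_i(\rho_i-1-\log\rho_i),\qquad g(p)^\top(\hat p-p)\ge\sum_i\frac{(1-\rho_i)^2}{\rho_i}.\tag{2}$$

### 2.2 A growth inequality

The gap controls the distance between distribution functions with a universal constant. The decomposition into paths used below is familiar from graph entropy (Csiszár et al., 1990), whose connection with this likelihood is described by Loots (2026).

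**Lemma 1** *For every $p\in\mathcal P$, $\ \Delta(p)\ge2\sum_{k=1}^m(\hat p[k]-p[k])^2$.*

*Proof* On the vertices $0,\dots,m$, place an arc $a_i\to a_i'$ with flow $1/\hat p(O_i)$ for each $i$. Add a slack arc $j-1\to j$ with flow $n-g_j(\hat p)$ whenever this is positive. The flow across the cut between $j-1$ and $j$ is $n$ for every $j$, so flow is conserved at interior vertices. It therefore decomposes into paths $\pi$ from $0$ to $m$, with weights $\nu_\pi>0$ such that $\sum_{\pi\ni i}\nu_\pi=1/\hat p(O_i)$.

Each path partitions $\mathcal J$, and its slack cells have zero mass under $\hat p$. The Kullback–Leibler divergence between $\hat p$ and $p$ on this partition is thus

$$K_\pi=\sum_{i\in\pi}\hat p(O_i)\log\frac{\hat p(O_i)}{p(O_i)},$$

and $\sum_\pi\nu_\pi K_\pi=\Delta(p)$. Pinsker's inequality gives $K_\pi\ge2(\hat p[a_i']-p[a_i'])^2$ for each $i\in\pi$. Average this over $i\in\pi$ with the weights $\hat p(O_i)$, which sum to one. Summing over paths then gives $\Delta(p)\ge2\sum_i(\hat p[a_i']-p[a_i'])^2$. Every $k$ occurs among the $a_i'$. ∎

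## 3 The hierarchical method

### 3.1 The algorithm

Fix $0<\alpha<\frac12$ and $0<\sigma<1$. Throughout, $c$ and $C$ are positive constants depending only on $\alpha$ and $\sigma$, and may change from line to line.

Given the iterate $p_s$, form $\mathcal J_s^+$ from its support by adding, for each two successive support points $j<j'$, one maximizer of $g_k(p_s)$ over $j\le k\le j'$. A *hierarchy of depth $L$* is a sequence $P_0,\dots,P_L$ of partitions of $\mathcal J_s^+$ into runs of consecutive elements, called blocks. Each partition refines the next, $P_0$ consists of singletons, and $P_L$ has one block. The *subblocks* of $B\in P_l$ are the members of $P_{l-1}$ inside it. A block with two or more elements is *composite*. It has positive mass, because no two consecutive elements of $\mathcal J_s^+$ have mass zero. Hierarchies may be chosen afresh, by any rule, at each iteration.

The layers are updated from the bottom up. Put $y_0=p_s$, and let $y_l$ be the estimate after layer $l$. Each $B\in P_l$ has a *shape* $\phi_B$, which is the unit mass on $B$ for a singleton and $y_l|_B/y_l(B)$ otherwise. If $B\in P_l$ has subblocks $B_1,\dots,B_t$, let

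$$V_B=\Big\{\sum_kc_k\phi_{B_k}:\sum_kc_k=0\Big\}.$$

Put $V_l=\bigoplus_{B\in P_l}V_B$ and $\langle u,v\rangle_{x,l}=\sum_{B\in P_l}\langle u|_B,v|_B\rangle_x$. At the current estimate $x$, define

$$\xi^\tau=\arg\max\big\{\tau g(x)^\top\xi-\tfrac12\|\xi\|_{x,l}^2:\ \xi\in V_l,\ x+\xi\ge0\big\}.\tag{3}$$

This problem separates over the blocks. For $\tau=1$ it is the least squares problem (11) of Wang and Taylor. An *update* replaces $x$ by $x+\eta$, where $\eta$ is the first trial step satisfying

$$\ell(x+\eta)-\ell(x)\ge\alpha g(x)^\top\eta.\tag{4}$$

The *original search* tries $\xi^1,\sigma\xi^1,\sigma^2\xi^1,\dots$. Our *augmented search* tries $\xi^1,\xi^{1/2},\sigma\xi^1,\sigma^2\xi^1,\dots$. Solving again with a shortened gradient is borrowed from the search along the projection arc of Bertsekas (1976).

**Algorithm 1 (HCNM)** Take $p_0$ with $\ell(p_0)>-\infty$. For $s=0,1,\dots$:

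- Step 1: form $\mathcal J_s^+$ and a hierarchy on it.
- Step 2: for $l=1,\dots,L$, update layer $l$ once or twice, keeping the shapes of the subblocks fixed.
- Step 3: set $p_{s+1}=y_L$.

Algorithm 2 of Wang and Taylor, run without its stopping rule, is the case of the original search with the requirement

$$p_s(B)\ge\gamma>0\quad\text{for all } s \text{ and all composite blocks }B.\tag{5}$$

Updates in layers up to $l$ preserve the masses of the blocks of $P_l$. Hence $y_l=\sum_{B\in P_l}p_s(B)\phi_B$.

### 3.2 A single update

Say that $O_i$ *splits* $B$ if it contains some but not all of $B$. An interval splits at most two blocks of a layer. For $v\in V_l$ we have $v(O_i\cap B)=0$ unless $O_i$ splits $B$, and so

$$\|v\|_x^2\le2\|v\|_{x,l}^2.\tag{6}$$

With $\xi_B=\xi^\tau|_B$, the optimality condition for (3) reads

$$\tau g(x)^\top(u-\xi_B)\le\langle\xi_B,u-\xi_B\rangle_x\qquad(u\in V_B,\ x+u\ge0).\tag{7}$$

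Taking $u=0$ gives $\|\xi_B\|_x^2\le\tau g(x)^\top\xi_B$. Finally, if $0\le\kappa<1$ and $\eta(O_i)\ge-\kappa x(O_i)$ for all $i$, the identity $t-\log(1+t)=\int_0^tu(1+u)^{-1}du$ yields

$$\ell(x+\eta)-\ell(x)\ge g(x)^\top\eta-\frac{\|\eta\|_x^2}{2(1-\kappa)}.\tag{8}$$

**Lemma 2** *Let an update accept $\eta=\lambda\xi^\tau$ and increase $\ell$ by $\delta'$. Let $Q$ be the maximum value in (3) for $\tau=1$. Then $\lambda\ge\sigma/3$ and $\|\eta\|_{x,l}^2\le\delta'/\alpha$. Each of $g(x)^\top\xi^\tau$, $Q$, $\|\xi^1\|_{x,l}^2$ and $\|\xi^{1/2}\|_{x,l}^2$ is at most $C\delta'$. Under the augmented search, $\lambda=1$ whenever $\delta'\le c$.*

*Proof* Since $x+\xi^1\ge0$, (8) applies to $\lambda\xi^1$ with $\kappa=\lambda$ when $\lambda<1$. By (6) and (7), $\|\xi^1\|_x^2\le2g^\top\xi^1$. So (4) holds for every $\lambda\le1/3$, and the accepted $\lambda$ is at least $\sigma/3$. Also $\|\eta\|_{x,l}^2\le\lambda g^\top\xi^\tau\le\delta'/\alpha$.

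Feasibility of $\tau\xi^1$ gives $\tau^2Q\le\tau g^\top\xi^\tau$, whence $Q\le C\delta'$. For $\xi=\xi^1$ or $\xi^{1/2}$ we have $Q\ge g^\top\xi-\frac12\|\xi\|_{x,l}^2\ge\frac12\|\xi\|_{x,l}^2$.

Lastly, $\|\xi^{1/2}\|_x^2\le g^\top\xi^{1/2}$. Apply (8) with $\kappa=\|\xi^{1/2}\|_x\le C\sqrt{\delta'}$. As $\alpha<\frac12$, the step $\xi^{1/2}$ satisfies (4) when $\delta'$ is small. ∎

## 4 Convergence analysis: a comparison approach

We compare the iterate with a target distribution, one layer at a time. The resulting telescoping sum is modelled on the theory of subspace correction (Tai and Xu, 2002; Badea et al., 2003). Here the target is successively given the shapes that the algorithm has just computed. With this choice the block masses drop out of the estimate whenever $\lambda=1$.

Fix an iteration. Write $p=p_s$, $\mathcal J^+=\mathcal J_s^+$, $g^*=g^*(p)$ and $\Delta_s=\Delta(p_s)$. Let $\delta_l$ be the gain in layer $l$, and put $\delta=\sum_l\delta_l=\Delta_s-\Delta_{s+1}$.

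**Lemma 3** *Let $P$ be any partition of $\mathcal J^+$ into runs.*

*(a) A probability vector $\phi$ on $\mathcal J^+$ satisfies $\sum_{B\in P}\|\phi|_B\|_p^2\le g^{*2}$.*

*(b) Let $\phi_1,\dots,\phi_t$ be probability vectors on successive disjoint runs, and let $w=\sum_k(W_k-W_{k-1})\phi_k$ with $W_0=W_t=0$. Then $\sum_{B\in P}\|w|_B\|_p^2\le4g^{*2}\sum_kW_k^2$.*

*Proof* The nonnegative numbers $\phi(O_i\cap B)/p(O_i)$ have sum $g(p)^\top\phi\le g^*$. This proves (a).

In (b), the left side is the squared Euclidean norm of $TW$, where

$$T_{(i,B),k}=\frac{\phi_k(O_i\cap B)-\phi_{k+1}(O_i\cap B)}{p(O_i)},\qquad1\le k<t.$$

Since $O_i\cap B$ is a run, the sequence $k\mapsto\phi_k(O_i\cap B)$ is unimodal with values in $[0,1]$. The absolute row sums of $T$ are thus at most $2/p(O_i)\le2g^*$. Its absolute column sums are at most $g(p)^\top(\phi_k+\phi_{k+1})\le2g^*$. By Schur's test, its operator norm is at most $2g^*$. ∎

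**Lemma 4** *Let $q$ be a probability vector on $\mathcal J^+$, and put*

$$R=2g^*\min\Big\{1,\Big(\sum_{k\in\mathcal J^+}(q[k]-p[k])^2\Big)^{1/2}\Big\}.$$

*For the augmented search let $\Gamma=0$. For the original search let $\Gamma$ be the maximum of $q(B)/p(B)$ over composite blocks. If $\delta\le c/L$, then*

$$g(p)^\top(q-p)\le CR\sqrt{L\delta}+C(1+\Gamma)\delta.$$

*Proof* An update changes each $x(O_i)$ by a relative amount of at most $\|\eta\|_x$. By Lemma 2 and (6), these amounts sum to at most $C\sqrt{L\delta}$ over the iteration. For small $c$, every $x(O_i)$ therefore stays within a factor two of $p(O_i)$. We may thus evaluate all norms at $p$, writing $\|\cdot\|$ and $\|\cdot\|_l$. Any two estimates $x,x'$ of this iteration satisfy

$$|(g(x)-g(x'))^\top v|\le4\|x-x'\|\,\|v\|.\tag{9}$$

The vector $d_l=y_l-y_{l-1}$ is a sum of at most two steps. By Lemma 2, (6) and (9),

$$\|d_l\|+\|d_l\|_l\le C\sqrt{\delta_l},\qquad g(y_{l-1})^\top d_l\le C\delta_l.\tag{10}$$

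Define

$$q_l=\sum_{B\in P_l}q(B)\phi_B,\qquad w_l=q_l-y_l,\qquad v_l=q_{l-1}-q_l=w_{l-1}-w_l-d_l.$$

Then $w_0=q-p$ and $w_L=0$. Each $w_l$ is a difference of probability vectors. It also has the form in Lemma 3(b), the $W_k$ being the values of $q[\cdot]-p[\cdot]$ at the right ends of the blocks. So $\|w_l\|$, $\|w_l\|_l$ and $\|w_{l-1}\|_l$ are at most $R$, and

$$\|v_l\|+\|v_l\|_l\le C(R+\sqrt{\delta_l}).\tag{11}$$

Write the last update of layer $l$ as $y_l=x+\lambda\xi^\tau$. Let $B\in P_l$ be composite with $\kappa=q(B)/p(B)>0$. The vector $u=\kappa^{-1}q_{l-1}|_B-x|_B$ is admissible in (7). Since $q_l|_B=\kappa y_l|_B$,

$$\kappa(u-\xi_B)=v_l|_B-\kappa(1-\lambda)\xi_B.$$

Multiply (7) by $\kappa/\tau$ and discard the nonpositive multiple of $\|\xi_B\|_x^2$. This gives

$$g(x)^\top v_l|_B\le2\|\xi_B\|_x\,\|v_l|_B\|_x+\kappa(1-\lambda)\,g(x)^\top\xi_B.$$

On all other blocks $v_l$ vanishes. Each $g(x)^\top\xi_B$ is nonnegative, and $\lambda=1$ under the augmented search. Summing over blocks and using Lemma 2,

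$$g(x)^\top v_l\le C\sqrt{\delta_l}\,\|v_l\|_l+C\Gamma\delta_l.\tag{12}$$

Now $g(y_{l-1})^\top w_{l-1}-g(y_l)^\top w_l$ equals

$$(g(y_{l-1})-g(y_l))^\top w_l+g(y_{l-1})^\top d_l+(g(y_{l-1})-g(x))^\top v_l+g(x)^\top v_l.$$

By (9)–(12), this is at most $CR\sqrt{\delta_l}+C(1+\Gamma)\delta_l$. Sum over $l$ and use $\sum_l\sqrt{\delta_l}\le\sqrt{L\delta}$. ∎

**Theorem 1** *Run Algorithm 1 on any $n$ interval-censored observations, with hierarchies of depth at most $L$. Either use the augmented search and put $s_0=0$, or use the original search under (5) and put $s_0=C\gamma^{-1}\log(2+\Delta_0)$. Then:*

*(a) for all but at most $s_0$ values of $s$,*

$$\Delta_s-\Delta_{s+1}\ge\frac cL\min\Big\{1,\frac{\Delta_s}{n^2}\Big\};\tag{13}$$

*(b) for $0<\epsilon\le1$, we have $\Delta_s\le\epsilon$ whenever $s\ge s_0+CL\{\Delta_0+n^2\log(2n/\epsilon)\}$;*

*(c) for such $s$, we have $\sum_k(p_s[k]-\hat p[k])^2\le\epsilon/2$ and, for every $B\subseteq\mathcal J$,*

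$$\sum_{j\in B}p_{sj}\{g^*(p_s)-g_j(p_s)\}\le g^*(p_s)-n\le Cn\sqrt\epsilon.$$

*Proof* Write $\Delta=\Delta_s$. We claim that either (13) holds, or the search is the original one and

$$\delta\ge c\gamma\max\{\Delta,\sqrt\Delta\}.\tag{14}$$

We may assume that $\Delta>0$ and that $L\delta$ is below a small constant, so that Lemma 4 applies.

Suppose first that $g^*\le2n$. For successive support points $j<j'$ of $p$, let $j^*$ be the selected maximizer. Obtain $q$ from $\hat p$ by moving the mass strictly between $j$ and $j'$ to $j^*$, for each such pair. Then $q$ is supported on $\mathcal J^+$, and $g(p)^\top(q-p)\ge\Delta$ by (1).

Put $D_k=\hat p[k]-p[k]$. The values of $q[k]-p[k]$ for $k\in\mathcal J^+\cap[j,j')$ are:

- $D_{j'-1}$, if $j^*=j$;
- $D_j$, if $j^*=j'$;
- $D_j$ and $D_{j'-1}$, with $j<j'-1$, otherwise.

No index is used twice, so Lemma 1 gives $\sum_{k\in\mathcal J^+}(q[k]-p[k])^2\le\Delta/2$. It follows that $R\le4n\sqrt\Delta$, and that $|q(B)-p(B)|\le\min\{1,\sqrt\Delta\}$ for every block. Lemma 4 now gives

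$$\Delta\le Cn\sqrt{L\Delta\delta}+C\delta+C\gamma^{-1}\delta\min\{1,\sqrt\Delta\},$$

where the last term is absent for the augmented search. One of the terms is at least $\Delta/3$, which gives (13) or (14).

Suppose next that $g^*>2n$, and put $d=g^*-n\ge g^*/2$. The support of $p$ contains $1$ and $m$, so $\mathcal J^+$ contains a global maximizer of the gradient. Let $q$ be the unit mass there. Lemma 4 gives $d\le Cd\sqrt{L\delta}+C\delta+C\Gamma\delta$. Since $d>1$ and $L\delta$ is small, $d\le C\Gamma\delta$. This is impossible for the augmented search. For the original search it gives (14), because $\Gamma\le1/\gamma$ and $d\ge\max\{1,\Delta\}$. The claim is proved.

The function $\log(1+\sqrt\Delta)$ is concave in $\Delta$, with derivative $1/\{2(\Delta+\sqrt\Delta)\}$. It never increases along the iterations, and it falls by at least $c\gamma/4$ whenever (14) holds with $\Delta>0$. This proves (a).

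At most $CL\Delta_0$ iterations satisfying (13) are needed to bring the gap down to $n^2$. Each later one multiplies it by at most $1-c/(Ln^2)$. This proves (b).

The first assertion of (c) is Lemma 1. The sum in (c) has nonnegative terms, and equals $g^*-n$ when $B=\mathcal J$. Finally, (2) gives $|1/\rho_i-1|\le C\sqrt\epsilon$, so $g_j(p_s)\le(1+C\sqrt\epsilon)g_j(\hat p)$. ∎

Under (5), dividing (c) by $p_s(B)$ shows that the average gradient of every composite block is within $Cn\sqrt\epsilon/\gamma$ of the maximum gradient. All three conclusions of Wang and Taylor's theorem thus hold at a geometric rate. If $p_0$ is uniform on any set that meets every $O_i$, then $\Delta_0\le n\log m$, and the bound in (b) is $s_0+O(Ln^2\log(2n/\epsilon))$.

## 5 Two case studies

### 5.1 A worst case

No rule for building hierarchies with small blocks can improve the exponent of $n$ in Theorem 1.

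**Theorem 2** *For every $n$ divisible by four there are $n$ observations, and starting points $p_0\ne\hat p$ arbitrarily close to $\hat p$, with the following property. For either search, and any hierarchies with at most $b$ subblocks per block,*

$$\Delta_s\ge\Delta_0/512\qquad\text{for all }s\le\alpha\Big(\frac n{64b}\Big)^2.$$

*Proof* Let $m=n/2$. Observe $(0,1]$ and $(m-1,m]$ once, and $(j-1,j+1]$ twice for each $1\le j<m$. The sets $O_i$ are $\{1\}$, $\{m\}$ and two copies of each $\{j,j+1\}$. At the uniform vector every $g_j$ equals $n$, so $\hat p$ is uniform.

Let $\psi(v)=\sum_j(-1)^jv_j$. In terms of $\zeta_j=(-1)^jmv_j$,

$$\psi(v)=\frac1m\sum_j\zeta_j,\qquad\|v\|_{\hat p}^2=\zeta_1^2+\zeta_m^2+\frac12\sum_{j<m}(\zeta_{j+1}-\zeta_j)^2.$$

By Cauchy–Schwarz, $\psi(v)^2\le\max_j\zeta_j^2\le2m\|v\|_{\hat p}^2$. In a small neighbourhood of $\hat p$ in $\mathcal P$, all masses are positive and

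$$\tfrac14\|x-\hat p\|_{\hat p}^2\le\Delta(x)\le\|x-\hat p\|_{\hat p}^2.\tag{15}$$

Consider a block with subblocks $B_1,\dots,B_t$ and a step $\eta=\sum_kc_kx|_{B_k}$ within it. First take $x=\hat p$, and put $c_0=0$. The observations at the left boundaries of the subblocks give $\sum_{k=1}^t(c_{k-1}+c_k)^2\le2\|\eta\|_{\hat p}^2$, so $|c_k|\le\sqrt{2t}\,\|\eta\|_{\hat p}$. Also $|\psi(\hat p|_{B_k})|\le1/m$. There are finitely many configurations of blocks. By continuity, we may shrink the neighbourhood so that, for every $x$ in it and every such step,

$$|\psi(\eta)|\le2t^{3/2}\|\eta\|_x/m.\tag{16}$$

Let $v$ correspond to $\zeta_j=\min\{j,m+1-j\}/m$. As $m$ is even, the entries of $v$ sum to zero. Moreover $\psi(v)\ge1/4$ and $\|v\|_{\hat p}^2\le1/m$. Start from $p_0=\hat p+\theta v$. For small $\theta>0$, Lemma 1 keeps all estimates in the neighbourhood, and $\Delta_0\le\theta^2/m$.

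In any hierarchy the blocks with $t\ge2$ satisfy $\sum t\le2m$, and hence $\sum t^3\le2mb^2$. Each is updated at most twice per iteration. By Lemma 2, the squared norms of all block steps ever taken sum to at most $\Delta_0/\alpha$. So (16) and Cauchy–Schwarz give

$$|\psi(p_s-p_0)|\le\frac2m\sqrt{4smb^2}\sqrt{\Delta_0/\alpha}\le\frac{4\theta b}m\sqrt{s/\alpha}\le\frac\theta8$$

in the stated range of $s$. Then $\psi(p_s-\hat p)\ge\theta/8$, and (15) yields $\Delta_s\ge\theta^2/(512m)\ge\Delta_0/512$. ∎

Wang and Taylor's block size formula has $b,L=O(\log m)$, so Theorems 1 and 2 agree up to logarithmic factors. From the same starting points, with $\theta$ small, the CNM is Newton's method near a nondegenerate interior maximum and converges quadratically.

### 5.2 Partly exact observations

Let $T_1,\dots,T_n$ be independent with a fixed, arbitrary law $F$. The first $N$ are observed exactly, where $N/n\to r\in(0,1]$. For each of the other $M=n-N$, we observe the cell $A_i$ containing $T_i$ in a random partition of $[0,\infty)$ into intervals. The partitions are independent of one another and of the event times, and have a fixed common law. Their number of cells $K$ has finite mean.

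This covers Example 2 of Wang and Taylor for $r>0$. The statistical properties of the NPMLE for data of this kind were studied by Huang (1999).

Let $\mathcal E\subseteq\mathcal J$ index the distinct exact times, and let $e_j$ be their multiplicities, with $e_j=0$ off $\mathcal E$. Start from $p_0=e/N$. Let $h_j(x)$ be the contribution of the censored observations to $g_j(x)$. Then $g_j=e_j/x_j+h_j$ on $\mathcal E$, and $g_j=h_j$ elsewhere. Put $\mu_i=F(A_i)$ and

$$\mathcal L=\{x\in\mathcal P:\ x\text{ has support }\mathcal E,\ \ell(x)\ge\ell(p_0)\}.$$

We write $X\lesssim Y$ if $X\le Z_nY$ for some $Z_n=O_P(1)$, and $X\asymp Y$ if this holds in both directions. All such factors, and all $o_P$ terms, are functions of the data. They do not depend on $x$, $s$ or the hierarchies. The next lemma is proved in Appendix A.

**Lemma 5** *With probability tending to one, $\ell(p_0)>-\infty$, $\hat p\in\mathcal L$ and $\Delta_0\lesssim1$. Moreover, uniformly over $x\in\mathcal L$, $j\in\mathcal E$ and $i>N$:*

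*(a) $x_j\asymp e_j/n$, $\ x(O_i)\gtrsim\mu_i$ and $g^*(x)\lesssim n$;*

*(b) $|e_j/x_j-N|\lesssim n\{o_P(1)+\sqrt{\Delta(x)}\}$;*

*(c) $g_j(x)>g_k(x)$ for all $k\notin\mathcal E$.*

**Theorem 3** *In this model, run Algorithm 1 from $p_0=e/N$ with either search and arbitrary hierarchies, without imposing (5). There are $Z_n=O_P(1)$, $Z_n\ge1$, such that the following hold with probability tending to one.*

*(a) $\Delta_0\le Z_n$, and $\Delta_{s+1}\le(1-1/Z_n)\Delta_s$ for all $s$.*

*(b) Suppose that, at every iteration, each composite subblock $B$ of the top block has $p_0(B)\le\beta_n$, for a deterministic sequence $\beta_n\to0$. Then, for some $\epsilon_n=o_P(1)$ and all $s$,*

$$\Delta_{s+1}\le\epsilon_n\Delta_s+Z_n\Delta_s^2.$$

*Proof* By Lemma 5(c) and induction, $\mathcal J_s^+=\mathcal E$ and all estimates lie in $\mathcal L$. Fix $s$, and put $p=p_s$, $z=p_{s+1}$ and $\Delta=\Delta_s$. For vectors on $\mathcal E$, define

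$$(u,w)=n\sum_j\frac{u_jw_j}{z_j},\qquad |w|^2=(w,w).$$

For $x\in\mathcal L$, the exact observations and Cauchy–Schwarz give, respectively,

$$\sum_j\frac{e_jw_j^2}{x_j^2}\le\|w\|_x^2\le\sum_j\frac{g_j(x)w_j^2}{x_j}.$$

Hence $\|w\|_x\asymp\|w\|_{x,l}\asymp|w|$.

Later updates only rescale a block, so every shape is $\phi_B=z|_B/z(B)$. An element of $V_B$ sums to zero and is proportional to $z$ on each subblock. The spaces $V_B$ are therefore mutually orthogonal, and by counting dimensions they span all vectors on $\mathcal E$ with sum zero. Let $\Pi_B$ and $\Pi_l$ be the orthogonal projections onto $V_B$ and $V_l$. Orthogonality and Lemma 2 give $|z-y_l|^2\lesssim\delta$ for $0\le l\le L$.

Put $v=\hat p-z$, $v_l=\Pi_lv$ and $G=g(z)^\top v$. By (1) and (2),

$$\Delta_{s+1}\le G,\qquad|v|^2\lesssim G.\tag{17}$$

With division taken coordinatewise, $G=S_1+S_2+S_3$, where

$$S_1=\sum_{l<L}(h(z)-h(y_l))^\top v_l,\qquad S_2=\sum_{l<L}(e/z-e/y_l)^\top v_l,\qquad S_3=\sum_{l\le L}g(y_l)^\top v_l.$$

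*The first sum.* Take $\beta=1$ for (a) and $\beta=\beta_n$ for (b), and define

$$\vartheta=\frac1n\sum_{i>N}\min\Big\{\frac1{\mu_i},\frac\beta{\mu_i^2}\Big\},\qquad\vartheta_l=\sum_{i>N}\frac{|\Pi_l(z|_{O_i})|^2}{n^2z(O_i)^2}.$$

Appendix A shows that $E\mu_i^{-1}\le EK$. So $\vartheta=O_P(1)$, and in case (b) $\vartheta=o_P(1)$ by dominated convergence.

Only the blocks of $P_{L-1}$ split by $O_i$ contribute to its projections for $l<L$. There are at most two of them, so $\sum_{l<L}|\Pi_l(z|_{O_i})|^2\lesssim n\min\{z(O_i),\beta\}$. Thus $\sum_{l<L}\vartheta_l\lesssim\vartheta$. For $w\in V_l$ and $B\in P_l$ we have $w(O_i\cap B)=(w|_B,\Pi_B(z|_{O_i}))/n$, whence

$$\sum_{i>N}\frac1{z(O_i)^2}\Big(\sum_{B\in P_l}|w(O_i\cap B)|\Big)^2\le\vartheta_l|w|^2.\tag{18}$$

Consequently $S_1\le\sum_{l<L}\|z-y_l\|_{y_l}\sqrt{\vartheta_l}\,|v_l|\lesssim\sqrt{\vartheta\delta}\,|v|$.

*The second sum.* Let $u=(e-Nz)/n$ and $\omega=\max_j|u_j|/z_j$. Lemma 5(b) gives $\omega\lesssim o_P(1)+\sqrt\Delta$. On $B\in P_l$ we have $y_l=\{p(B)/z(B)\}z$, so

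$$S_2=\sum_B\frac{p(B)-z(B)}{p(B)}\,(\Pi_Bu,\Pi_Bv).$$

We use the standard Carleson embedding argument. For each block $B$, orthogonality gives $\sum_{B'\subseteq B}|\Pi_{B'}u|^2\le n\omega^2z(B)$. Given $t>0$, apply this to the maximal blocks with $|p(B)-z(B)|>tz(B)$. It shows that the sum of $|\Pi_Bu|^2$ over all blocks with this property is at most $n\omega^2$ times the $z$-mass of their union. The ratios $\{p(B)-z(B)\}/z(B)$ form a martingale down the hierarchy under $z$. Integrating against $2t\,dt$ and using Doob's $L^2$ maximal inequality, we obtain

$$\sum_B\Big(\frac{p(B)-z(B)}{z(B)}\Big)^2|\Pi_Bu|^2\le4\omega^2|p-z|^2.$$

Since $p(B)\asymp z(B)$, it follows that $S_2\lesssim\omega\sqrt\delta\,|v|$.

*The third sum.* Let $x$ be the estimate before the last update of layer $l$. Every index in $\mathcal E$ is itself an observation, so $|w_j|\le x_j\|w\|_x$. If $v_l\ne0$, the vector $tv_l/\|v_l\|_x$ is therefore feasible in (3) for $0<t\le1$. The bound $Q\le C\delta_l$ gives $g(x)^\top v_l\lesssim(\delta_l/t+t)|v_l|$.

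As $\delta_l\lesssim1$, optimizing over $t$ yields $g(x)^\top v_l\lesssim\sqrt{\delta_l}\,|v_l|$. Replacing $x$ by $y_l$ adds $\lesssim|y_l-x|\,|v_l|\lesssim\sqrt{\delta_l}\,|v_l|$. Hence $S_3\lesssim\sqrt\delta\,|v|$. Together with (17), the three bounds give $\Delta_{s+1}\le G\lesssim\delta$. This proves (a).

For (b), we may assume that $\Delta+\vartheta\le1/Z_n'$ for a sufficiently large $Z_n'=O_P(1)$, since otherwise $\Delta_{s+1}\le\Delta\le Z_n'(\vartheta+\Delta)\Delta$. By Lemma 2, $\xi=\xi^1$ has $\|\xi\|_x^2\le C\delta_l\le C\Delta$, which is small. The nonnegativity constraints in (3) are thus inactive, and

$$g(x)^\top w=\langle\xi,w\rangle_{x,l}\qquad(w\in V_l).$$

The forms $\langle\cdot,\cdot\rangle_x$ and $\langle\cdot,\cdot\rangle_{x,l}$ agree for $l=L$. For $l<L$ they differ only through the censored observations. So (18) gives

$$|\langle\xi,w\rangle_x-\langle\xi,w\rangle_{x,l}|\lesssim\vartheta|\xi|\,|w|\qquad(w\in V_l).$$

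Taking $w=\xi$, and using (8) with $\kappa=\|\xi\|_x$ and $\alpha<\frac12$, shows that $\xi$ is accepted. Thus $y_l=x+\xi$. Expanding each $1/y_l(O_i)$ about $x(O_i)$ gives

$$g(y_l)^\top v_l\le\langle\xi,v_l\rangle_{x,l}-\langle\xi,v_l\rangle_x+2\|\xi\|_x^2\|v_l\|_x\lesssim(\vartheta+\sqrt\Delta)\sqrt{\delta_l}\,|v_l|.$$

Altogether $G\lesssim(\sqrt\vartheta+\omega+\sqrt\Delta)\sqrt\delta\,|v|$. By (17) and $\delta\le\Delta$, we conclude that $\Delta_{s+1}\lesssim\{o_P(1)+\Delta\}\Delta$. ∎

## 6 Concluding remarks

Suppose that the number of subblocks is bounded and $L=O(\log m)$. Interval probabilities and gradients can be computed from cumulative sums in $O(n)$ operations, as in Yu (2010). Each observation enters at most two subproblems of a layer, each subproblem has bounded size, and Lemma 2 bounds the length of the line search. An iteration therefore takes $O(n\log n)$ arithmetic operations and evaluations of the logarithm. In the setting of Theorem 3, gap $\epsilon\le1/2$ is reached in $O_P(n\log n\log(1/\epsilon))$ such operations. Part (b) shows in addition that, when the top block is finely divided, the quadratic convergence of the CNM is retained up to a linear term with a vanishing coefficient.

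Theorem 2 is a limitation of the HCNM and not of the estimation problem. The dual of that problem is a convex network flow problem, a class for which much more elaborate methods have far better worst-case bounds (Chen et al., 2022).

Two questions remain open here. For general data we have removed (5) only with the augmented search, and we do not know whether the original search needs it. For random samples with no exact observations, we have no bound better than Theorem 1.

## A Proof of Lemma 5

Given the partition, a cell $A$ is observed with probability $F(A)$. Hence $E\mu_i^{-1}\le EK$, which gives $\sum_i\mu_i^{-1}=O_P(n)$ and $\max_i\mu_i^{-1}=o_P(n)$. Here and below, $i>N$.

Likewise, $H(t)=E[1\{t\in A_i\}/\mu_i]$ satisfies $H\le1$ and $\int H\,dF=1$. So $H=1$ at all the exact times, almost surely. The Glivenko–Cantelli theorem for intervals with integrable weights gives, uniformly in $t$,

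$$h^0(t):=\sum_i\frac{1\{t\in A_i\}}{\mu_i}=MH(t)+o_P(n).$$

Let $\mathbb F$ be the empirical law of the exact times, so that $p_0(O_i)=\mathbb F(A_i)$. By Chernoff's bound, the probability that $\mathbb F(A_i)<\mu_i/2$ for some $i$ is at most

$$E\sum_AnF(A)e^{-NF(A)/8},$$

where the sum is over the cells of one partition. The sum is at most $8Kn/N$, so its mean tends to zero by dominated convergence. Assume from now on that $\mathbb F(A_i)\ge\mu_i/2$ for all $i$. Then $\ell(p_0)>-\infty$. Since $g_j(\hat p)\le n$, we also have $\hat p\ge e/n$, and so $\hat p(O_i)\ge N\mu_i/(2n)$.

Suppose a random $x$ satisfies $\max_i|x(O_i)-\mu_i|=o_P(1)$ and $x(O_i)\ge\kappa\mu_i$ for all $i$, with $\kappa>0$ fixed. Then $\sum_i|1/x(O_i)-1/\mu_i|=o_P(n)$. Indeed, the terms with $\mu_i\ge t$ contribute $o_P(n)$ for each $t>0$. The others contribute at most $(1+1/\kappa)\sum_i\mu_i^{-1}1\{\mu_i<t\}$, whose mean is an arbitrarily small multiple of $n$ for small $t$. For such $x$,

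$$\max_jh_j(x)\le M+o_P(n),\qquad\max_{j\in\mathcal E}|h_j(x)-M|=o_P(n).\tag{19}$$

This applies to $p_0$, so $G_0:=g(p_0)^\top(\hat p-p_0)\le g^*(p_0)-n=o_P(n)$. Keeping only the exact observations in (2),

$$G_0\ge N\sum_{j\in\mathcal E}\frac{(\hat p_j-p_{0j})^2}{\hat p_j}\ge\frac N4\Big(\sum_{j\in\mathcal J}|\hat p_j-p_{0j}|\Big)^2.\tag{20}$$

Thus (19) applies to $\hat p$ as well. With probability tending to one, $g_k(\hat p)<n$ for all $k\notin\mathcal E$, and then $\hat p\in\mathcal L$. Uniformly on $\mathcal E$,

$$e_j/\hat p_j=n-h_j(\hat p)=N+o_P(n).\tag{21}$$

Now $G_0=\sum_{j\in\mathcal E}\{h_j(p_0)-M\}(\hat p_j-p_{0j})$. Put $h^1(t)=\sum_i1\{t\in A_i\}/\mathbb F(A_i)$. Cauchy–Schwarz, (20) and (21) give

$$\Delta_0\le G_0\lesssim\frac1n\int(h^1-M)^2\,d\mathbb F.$$

By independence, $E\int(h^0-M)^2d\mathbb F\le M\,EK$. Another use of Cauchy–Schwarz gives

$$\int(h^1-h^0)^2d\mathbb F\le\sup_th^0(t)\sum_i\frac{(\mathbb F(A_i)-\mu_i)^2}{\mu_i\mathbb F(A_i)}\le2\sup_th^0(t)\sum_i\frac{(\mathbb F(A_i)-\mu_i)^2}{\mu_i^2}.$$

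The supremum is $O_P(n)$, and the last sum has mean at most $(M/N)EK$. Hence $\Delta_0\lesssim1$.

Finally, let $x\in\mathcal L$. Since $\Delta(x)\le\Delta_0\lesssim1$, (2) shows that the ratios $\rho$ of all $n$ observations are $\asymp1$, and that $\sum(1/\rho-1)^2\lesssim\Delta(x)$. With (21) and the lower bound on $\hat p(O_i)$, this gives (a) and (b). It also gives

$$\max_j|h_j(x)-h_j(\hat p)|\lesssim\Big(\sum_i\mu_i^{-2}\Big)^{1/2}=o_P(n),$$

so (19) holds uniformly on $\mathcal L$. For $j\in\mathcal E$ and $k\notin\mathcal E$, we then have $g_j(x)-g_k(x)\ge e_j/x_j-o_P(n)$. As $e_j/x_j\gtrsim n$, this proves (c). ∎
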